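# The VC Dimension of Possibilistic Stratifications Matches the Counting Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many default rules can be shattered by the stratifications of $n$ propositional formulas into at most $k$ levels. Kuželka, Davis and Schockaert placed the worst-case VC dimension between $\frac14 n(\log_2k-1)$ and $n\log_2k$. We show that it equals the base-2 logarithm of the number of stratifications, up to an additive error $O(n^{1-\eta})$ that is uniform in $k$, where $\eta>0$ is an absolute constant. In particular, the leading constant is always $1$, and without a limit on the number of levels the VC dimension is $n\log_2n-n\log_2(e\ln2)+O(n^{1-\eta})$. For $k\le\sqrt n/\log_2n$ we reduce the error to $O(\log n\log k)$. We also show that the leading constant is attained by defaults of polynomial size.

## 1 Introduction

Default rules let people state what normally holds without listing every exception. Possibilistic logic gives such rules a simple semantics: formulas are ranked by certainty, and the least certain ones are discarded when they conflict with the evidence. Kuželka, Davis and Schockaert [2016] proposed to learn this ranking, called a stratification, from defaults that are labelled as valid or invalid. The amount of data needed for this task is governed by the VC dimension of the set of stratifications.

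For $n$ formulas and at most $k$ levels, they obtained the upper bound $n\log_2k$ by counting hypotheses. They also proved the lower bound $\frac14n(\log_2k-1)$ for a suitable theory, and $\frac12n\log_2k$ when $n$ and $k$ are powers of two. There are reasons to doubt that counting gives the right answer. For instance, in a theory consisting of atoms, splitting a level never invalidates a default, so the hypotheses are far from behaving like unrelated classifiers.

In this paper we show that counting is nevertheless accurate, even beyond the leading term. We make three contributions. First, we prove that for every $k$ the worst-case VC dimension is within $O(n^{1-\eta})$ of the logarithm of the number of stratifications. For unrestricted stratifications this exceeds $\log_2n!$ by about $0.53n$, so allowing formulas to share a level increases the VC dimension by a linear amount. Second, for $k\le\sqrt n/\log_2n$ we determine the VC dimension up to $O(\log n\log k)$. Third, since the defaults in these two results may be exponentially long, we give a simpler construction that shatters $(1-o(1))n\log_2k$ defaults of polynomial size.

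## 2 Related work

The bounds of Kuželka et al. [2016] are the best that we know of for this problem. Their lower bound uses a theory of atoms, as ours does, and defaults that compare order statistics. Persia and Ozaki [2020] later studied the learnability of possibilistic theories from membership and equivalence queries, which is a different question. Permutations are also used to shatter geometric objects. For example, Kalmanovich and Kontorovich [2026], building on Csikós et al. [2019], shatter $\frac12n\log_2n$ rectangles by graphs of permutations.

The closest techniques come from write-once memories [Rivest and Shamir, 1982]. A stratification with $k$ levels can be viewed as a history of $k-1$ writes to $n$ cells, and the capacity of such a memory is $\log_2k$ bits per cell [Heegard, 1985]. For fixed $k$, the leading constant $1$ is therefore essentially that capacity theorem combined with our Lemma 1. Section 4.4 adapts the hashing approach to these codes, and Lemma 2 adapts the idea of storing the index of a hash function in spare cells; see Shpilka [2012] for both. However, a decoder for such a memory knows which write it is reading, whereas a default cannot tell how many levels have survived. Fixing the level sizes removes this difficulty, but for $k=n$ it leaves at most $n!$ hypotheses. Our two theorems both require level sizes that vary.

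Lemma 4 is built on Talagrand's [1996] random monotone DNF. In Section 4.3 we place independent random functions on mutually incomparable parts of the Boolean cube, a device familiar from lower bounds for monotonicity testing [Chen et al., 2017].

## 3 Background

### 3.1 Possibilistic logic

A *stratification* of a theory $\mathcal T$ divides it into a sequence of non-empty *levels*, which we list from most to least certain. Given evidence $\alpha$, levels are discarded, starting with the least certain one, until the remaining formulas are consistent with $\alpha$. The stratification *covers* the default $\alpha\mid\!\sim\beta$ if these formulas, together with $\alpha$, entail $\beta$. If the first level has certainty $1$ and contradicts $\alpha$, the definition of Kuželka et al. [2016] discards $\alpha$ as well. This will make no difference for the defaults we construct.

We write $\mathit{Strat}^{(k)}(\mathcal T)$ for the set of stratifications with at most $k$ levels. When $|\mathcal T|=n$, its cardinality is denoted by $N(n,k)$, and the number of stratifications with exactly $k$ levels by $E(n,k)$. Both are at most $k^n$.

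Let $\mathcal T_n=\{x_1,\dots,x_n\}$ consist of distinct atoms. We identify it with $[n]=\{1,\dots,n\}$, and we identify a possible world with its set of true atoms. The *cuts* of a stratification with $j$ levels are the sets
$$\emptyset=S_0\subset S_1\subset\dots\subset S_j=[n],$$
where $S_i$ is the union of the first $i$ levels. Cuts other than $\emptyset$ and $[n]$ are *proper*.

### 3.2 Learning Theory

**Definition 1 (VC dimension).** A set of defaults is *shattered* by a class $\mathcal H$ of stratifications if each of its subsets is exactly the part covered by some member of $\mathcal H$. The maximum size of a shattered set is denoted by $VC(\mathcal H)$.

We put $D(n,k)=VC(\mathit{Strat}^{(k)}(\mathcal T_n))$. From now on $\log$ has base $2$, and all constants in $O(\cdot)$ are absolute. Besides Hoeffding's inequality, we use three standard facts.

* *Second moment inequality.* A random variable $Y\ge0$ with positive mean satisfies $P(Y>0)\ge(\mathbf EY)^2/\mathbf E[Y^2]$.
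* *Method of types* [Cover and Thomas, 2006, Theorem 11.1.4]. A multinomial vector with $n$ trials, $\Gamma$ classes and means $\mu_i>0$ takes a given possible value $(n_i)$ with probability at least $(n+1)^{-\Gamma}\exp(-\sum_in_i\ln(n_i/\mu_i))$.
* *DKW inequality* [Massart, 1990]. For $v$ iid real variables, the probability that, for some $x$, the number of values $\le x$ deviates from its mean by more than $\lambda$ is at most $2e^{-2\lambda^2/v}$.

## 4 VC Dimension of Stratifications

The upper bound is the counting argument of Kuželka et al. [2016]: shattering $d$ examples requires $2^d$ hypotheses.

**Proposition 1.** *If $|\mathcal T|=n$, then $VC(\mathit{Strat}^{(k)}(\mathcal T))\le\log N(n,k)\le n\log k$.*

Our main result is that $\mathcal T_n$ nearly attains this bound for every $k$.

**Theorem 1.** *There is an absolute constant $\eta>0$ such that, for all $2\le k\le n$,*
$$D(n,k)\ge\log N(n,k)-O(n^{1-\eta}).$$

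When there are few levels, the error is much smaller.

**Theorem 2.** *For all $2\le k\le n$,*
$$D(n,k)\ge\Big(n-O\big(\log n+\tfrac{k^2}{n}\log^3n\big)\Big)\log k.$$

**Corollary 1.** *The maximum of $VC(\mathit{Strat}^{(k)}(\mathcal T))$ over theories with $n$ formulas is*

1. $(1-O(1/\log n))\,n\log k$, *uniformly for $2\le k\le n$;*
2. $n\log k-O(\log n\log k)$ *for $2\le k\le\sqrt n/\log n$;*
3. $n\log n-n\log(e\ln2)+O(n^{1-\eta})$ *for $k=n$.*

*Proof.* Combine Proposition 1 with the two theorems. For the first claim, use $N(n,k)\ge k!\,k^{n-k}\ge k^ne^{-k}$ and $k/\log k=O(n/\log n)$. For the third, use the classical estimate $N(n,n)\sim n!/(2(\ln2)^{n+1})$ [Flajolet and Sedgewick, 2009]. ∎

Section 4.1 develops the tools that the two proofs share. Theorem 2 is proved in Section 4.2 and is then used in the proof of Theorem 1 in Section 4.3. Lemmas 4, 5 and 8 are proved in the appendix.

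### 4.1 From Convex Families to Defaults

A family $\mathcal C$ of subsets of $[n]$ is *convex* if $S\subseteq S'\subseteq S''$ and $S,S''\in\mathcal C$ imply $S'\in\mathcal C$. A stratification *meets* $\mathcal C$ if one of its proper cuts belongs to $\mathcal C$. Its *pattern* on $(\mathcal C_1,\dots,\mathcal C_d)$ is the binary vector recording which of these families it meets.

**Example 1.** For $n=3$, the convex family $\{\{1\},\{1,2\}\}$ is met exactly when $x_1$ is strictly more certain than $x_3$. This is also the condition for covering $\neg x_3\mid\!\sim x_1$.

**Lemma 1.** *Let $\mathcal C$ be a non-empty convex family containing neither $\emptyset$ nor $[n]$. Then some default is covered by exactly those stratifications of $\mathcal T_n$ that meet $\mathcal C$.*

*Proof.* Let the models of $\beta$ be the members of $\mathcal C$, and let the models of $\alpha$ be all subsets of members of $\mathcal C$. Given a stratification, let $S$ be its largest cut that is consistent with $\alpha$, i.e. that is contained in a member of $\mathcal C$. By convexity, the stratification meets $\mathcal C$ iff $S\in\mathcal C$.

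If $S\in\mathcal C$, then $S\ne\emptyset$, and every model of $\alpha$ containing $S$ lies in $\mathcal C$ by convexity. Hence $\alpha\mid\!\sim\beta$ is covered. If $S\notin\mathcal C$, the world $S$ satisfies $\alpha\wedge\neg\beta$ and all retained atoms, so the default is not covered. ∎

**Definition 2 (Scheme).** A *$(d,\delta)$-scheme* for $(n,k)$ is a random $d$-tuple of convex families on $[n]$ with the following property. For each fixed $y\in\{0,1\}^d$, with probability at least $\delta$, some stratification with between $2$ and $k$ levels has pattern $y$.

A few additional atoms turn a scheme into a shattered set.

**Lemma 2.** *If there is a $(d,\delta)$-scheme for $(n,k)$ with $d\ge2$ and $\delta>0$, then $D(n',k)\ge d$ for every $n'\ge n+2\lceil\log(d/\delta)\rceil$.*

*Proof.* Let $s=\lceil\log(d/\delta)\rceil$ and draw $2^s$ independent copies $(\mathcal C^u_1,\dots,\mathcal C^u_d)$ of the scheme. The probability that some pattern occurs in no copy is at most $2^d(1-\delta)^{d/\delta}<1$. Fix copies in which all patterns occur.

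As $\binom{2s}{s}\ge2^s$, we can assign distinct $s$-subsets $Q_u$ of $[n']\setminus[n]$ to the copies. Put
$$\mathcal C_i^*=\bigcup_u\{S\cup Q_u: S\in\mathcal C_i^u\}.$$
The sets $Q_u$ are pairwise incomparable, so $\mathcal C_i^*$ is convex. It contains neither $\emptyset$ nor $[n']$.

Suppose a stratification has pattern $y$ in copy $u$. Add $Q_u$ to its first level and the other new atoms to its last level. Each proper cut $S$ becomes $S\cup Q_u$, so the result has pattern $y$ on $(\mathcal C_1^*,\dots,\mathcal C_d^*)$. Thus all patterns occur, and in particular the families are non-empty. Lemma 1 now gives $d$ shattered defaults. ∎

**Lemma 3.** *Let $\mathcal F$ be a non-empty set of stratifications with between $2$ and $k$ levels. Let $\mathcal C_1,\dots,\mathcal C_d$ be independent random convex families, each of which is met by each $c\in\mathcal F$ with probability $\frac12$. Suppose that for all $c\in\mathcal F$,*
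$$\sum_{c'\in\mathcal F}P(c\text{ and }c'\text{ have the same pattern})\le Z.$$
*Then these families form a $(d,|\mathcal F|2^{-d}/Z)$-scheme.*

*Proof.* Two unbiased bits, however correlated, are as likely to be both $0$ as both $1$. So the probability that $c$ and $c'$ both have pattern $y$ is $2^{-d}$ times the probability that their patterns agree. The number $Y$ of members of $\mathcal F$ with pattern $y$ therefore satisfies $\mathbf EY=|\mathcal F|2^{-d}$ and $\mathbf E[Y^2]\le Z\,\mathbf EY$. Apply the second moment inequality. ∎

To let the level sizes vary, we need random families that distinguish between sets throughout a range of cardinalities. A family *separates* two sets if it contains exactly one of them, and it separates two stratifications if it is met by exactly one of them. Put $\kappa=1/126$.

**Lemma 4.** *Let $1\le h\le n$ and $s_0\ge0$ be integers, and let $\mathcal B=\{S\subseteq[n]:s_0\le|S|\le s_0+h\}$. There are random families $\mathcal U,\mathcal C\subseteq\mathcal B$ such that $\mathcal U$ is upward closed within $\mathcal B$, $\emptyset\notin\mathcal U$, $\mathcal C$ is convex, and the following hold for all $S,S'\in\mathcal B$, where $r=|S\triangle S'|$.*

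1. *$P(S\in\mathcal U)$ depends only on $|S|$, and $P(S\in\mathcal C)=\frac12$.*
2. *Each of $\mathcal U$ and $\mathcal C$ separates $S$ and $S'$ with probability at least $\kappa\min(1,r/h)$.*
3. *$\mathcal C$ separates $S$ and $S'$ with probability at least $\frac12-2e^{-r/(20h)}$.*

### 4.2 Stratifications with Few Levels

We confine each cut to its own band of cardinalities, and choose the bands wide enough that little is lost by doing so. In the next two lemmas, $n$ is sufficiently large, $k\ge2$, and $a=n/k\ge\log^{3/2}n$. Put
$$\varepsilon=\frac{\kappa}{320},\qquad w=\Big\lfloor\frac{\varepsilon a\log k}{\log^2n}\Big\rfloor,\qquad G=1+\frac{k^2}{n}\log^2n.$$
By treating $k\le n^{1/3}$ and $k>n^{1/3}$ separately, we see that $w\to\infty$ uniformly in $k$, and that $1+n/w^2=O(G)$. For $1\le i<k$, let $\mathcal B_i$ consist of the sets whose size is within $w$ of $\lfloor ia\rfloor$. These bands are disjoint and contain neither $\emptyset$ nor $[n]$. Let $\mathcal F$ be the set of stratifications with $k$ levels such that $S_i\in\mathcal B_i$ for all $1\le i<k$.

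**Lemma 5.** $|\mathcal F|\ge k^nn^{-O(G)}$.

**Lemma 6.** *There is an $(\lfloor n\log k\rfloor,n^{-O(G)})$-scheme for $(n,k)$.*

*Proof.* Let $\theta=n\log k/(k-1)$ and $b_i=\lfloor i\theta\rfloor-\lfloor(i-1)\theta\rfloor\ge\frac12a\log k$. For each band $\mathcal B_i$, take $b_i$ independent copies of the family $\mathcal C$ from Lemma 4, with $h=2w$. This gives $d=\lfloor n\log k\rfloor$ families, each met by each member of $\mathcal F$ with probability $\frac12$. By Lemmas 3 and 5, it suffices to show that we can take $Z=O(1)$.

Fix $c\in\mathcal F$ with cuts $S_i$. For $c'\in\mathcal F$ with cuts $S_i'$, let $r_i=|S_i\triangle S'_i|$. Call $i$ *near* if $r_i\le r^*=80w\ln n$. In particular, $0$ and $k$ are near.

If $0<i<k$ is near, then by Lemma 4(2) the two patterns agree on band $i$ with probability at most
$$\exp(-\kappa b_ir_i/r^*)\le n^{-2r_i}.$$
Summing this over all sets $S_i'$ gives at most $(1+n^{-2})^n$. Hence the choices of all the near cuts together contribute a factor of at most $e$.

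If $i$ is not near, then by Lemma 4(3) the probability of agreement is at most $2^{-b_i}(1+4n^{-2})^{b_i}$. The product of the factors $(1+4n^{-2})^{b_i}$ is at most $2$.

Consider consecutive near indices $i$ and $i+s$, with their cuts already chosen. Multiply the number of choices for the cuts between them by the factors $2^{-b_{i+1}},\dots,2^{-b_{i+s-1}}$. The result is at most $\chi_s$, where $\chi_1=1$, $\chi_k=k^n2^{-d}\le2$, and
$$\chi_s=s^{sa+2w+1}\,2^{1-(s-1)\theta}\qquad(2\le s<k).$$
The function $\psi(s)=s\log s-(s-1)\frac{k\log k}{k-1}$ vanishes at $1$ and $k$, and $\psi''\ge1/k$ on $[1,k]$. Thus for integers $2\le s<k$ we have $\psi(s)\le-(s-1)(k-s)/(2k)\le-\frac16$, and so
$$\log\chi_s\le-\tfrac a6+(2w+1)\log k+1\le-\tfrac a7\le-2\log n.$$
The sum of $\prod\chi_s$ over all sets of near indices is therefore at most $2+(1+kn^{-2})^k\le2+e$. This gives $Z=O(1)$. ∎

*Proof of Theorem 2.* Let $t=\lceil K(\log n+\frac{k^2}{n}\log^3n)\rceil$ for a large constant $K$. If $t>n/2$, the claim is trivial for a suitable implied constant. Otherwise $n_0=n-t\ge n/2$ is large, and $n_0/k\ge\sqrt{K/2}\,\log^{3/2}n$. Lemma 6 gives a scheme for $(n_0,k)$ with $d=\lfloor n_0\log k\rfloor$ and
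$$\log(d/\delta)=O\big(\log n+\tfrac{k^2}{n}\log^3n\big),$$
where the constant does not depend on $K$. For $K$ large enough, Lemma 2 yields $D(n,k)\ge\lfloor(n-t)\log k\rfloor$. ∎

### 4.3 Stratifications with Many Levels

When $k$ is close to $n$, giving each cut its own band excludes too many stratifications. We instead use windows that contain many cuts.

In Lemmas 7–9, $\gamma\in(0,\frac1{10})$ is a small absolute constant, which is fixed in the proof of Lemma 8. We assume that $n$ is sufficiently large and that $n^{1-\gamma}\le k\le n$. Put $L=\lceil n^{2\gamma}\rceil$.

**Definition 3 (Frame).** A *frame* consists of an integer $1\le A\le3n^\gamma$ and integer *checkpoints* $0=\ell_0<\dots<\ell_J=n$ whose differences $L_j=\ell_j-\ell_{j-1}$ lie in $[L,3L]$. Its *windows* are the integer intervals $W_j=[\ell_{j-1},\ell_j)$. A stratification *fits* the frame if

* it has a cut of each size $\ell_j$;
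* all its levels have size at most $A$;
* in the case $A>24\ln n$, all its levels have size at least $A/3$.

For a stratification $c$ that fits the frame, let $c(\ell)$ be its largest cut of size at most $\ell$. Then $\ell-A<|c(\ell)|\le\ell$.

A *basic test* for window $j$ is the following random convex family. Choose $\ell\in W_j$ uniformly, and then use one of two options, each with probability $\frac12$:

* include every non-empty set of size $\ell$ independently with probability $\frac12$;
* take $\{S\in\mathcal U:\ell_{j-1}\le|S|\le\ell\}$, where $\mathcal U$ is given by Lemma 4 with $h=A$ and $s_0=\max(0,\ell-A)$.

In the second case, $c$ meets the test iff $c(\ell)\in\mathcal U$. For a given frame, the probability $p_j(c)$ that $c$ meets a basic test thus depends only on the sequence of its level sizes between $\ell_{j-1}$ and $\ell_j$. We do not need to compute this probability, because it can be made almost constant by the pigeonhole principle.

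**Lemma 7.** *There are a frame, integers $k_j$ with sum $k$, and numbers $p_j\in[0,1]$ with the following property. Let $\mathcal F$ consist of all stratifications $c$ that fit the frame and, for every $j$, have $k_j$ levels between $\ell_{j-1}$ and $\ell_j$ and satisfy $p_j\le p_j(c)<p_j+n^{-2}$. Then $|\mathcal F|\ge E(n,k)\,n^{-O(n/L)}$.*

*Proof.* Choose a stratification with exactly $k$ levels uniformly at random. Conditionally on all but two of its levels, the remaining $s$ atoms are split uniformly into two non-empty parts. If $s>24\ln n$, Hoeffding's inequality shows that one part is more than three times as large as the other with probability at most $4e^{-s/8}\le4n^{-3}$. So for at least half of the stratifications, no pair of levels with total size above $24\ln n$ is unbalanced in this way.

For each such stratification, let $A$ be its largest level size. Either $A\le24\ln n$, or all levels have size at least $A/3$ and $A\le3n/k$. In both cases $A\le3n^\gamma$. Group consecutive levels greedily until each group has at least $L$ atoms, and merge any remainder into the last group. This produces a frame that the stratification fits.

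There are $n^{O(n/L)}$ possibilities for the frame, the numbers $k_j$ and the values $p_j=\lfloor n^2p_j(c)\rfloor/n^2$. Take the most frequent one. ∎

Fix this set $\mathcal F$. Its definition restricts the sequence of level sizes separately in each window. Let $\omega_j$ be the sum of $1/(a_1!\cdots a_{k_j}!)$ over the sequences $(a_1,\dots,a_{k_j})$ that are allowed in window $j$. Given nested cuts at two checkpoints a distance $X$ apart, there are $X!\prod\omega_j$ ways to fill in the levels between them, where the product ranges over the intervening windows. In particular, $|\mathcal F|=n!\prod_{j=1}^J\omega_j$. Define
$$b_j=\big\lfloor\log\big((n/e)^{L_j}\omega_j\big)\big\rfloor,\qquad d=\sum_jb_j.$$
Since $A^{-L_j}\le\omega_j\le2^{L_j}$ and $(n/e)^n\le n!\le en(n/e)^n$, we have
$$\tfrac12L_j\log n\le b_j\le L_j\log n,\qquad 2^d\le|\mathcal F|\le en\,2^{d+J}.\tag{1}$$

Next we measure how much two members $c,c'$ of $\mathcal F$ differ. Let $r_\ell=|c(\ell)\triangle c'(\ell)|$. Let $u_\ell=1$ if some set of size $\ell$ is a cut of exactly one of $c$ and $c'$, and $u_\ell=0$ otherwise. Put
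$$\phi_\ell=u_\ell+\min(1,r_\ell/A),\qquad\Phi_j=\sum_{\ell\in W_j}\phi_\ell\le2L_j.$$
By the definition of a basic test and Lemma 4(2),
$$P(\text{a basic test for window }j\text{ separates }c\text{ and }c')\ge\frac{\kappa\Phi_j}{2L_j}.\tag{2}$$

Call a checkpoint $\ell_j$ *close* if $r_{\ell_j}\le R=n^{5\gamma}$. Both $0$ and $n$ are close. A *gap* is an interval $[p,q)$ between consecutive close checkpoints. It is *long* if $q-p\ge n^{6\gamma}$, and *short* otherwise. A window is *far* if it lies in a long gap and is not the first window of that gap. Let $V$ be the union of the short gaps, and define
$$\Phi=\sum_{\ell\in V}\phi_\ell,\qquad\mathrm{wt}(c,c')=n^{-\kappa\Phi/8}\prod_{j\text{ far}}2^{-b_j}.$$

**Lemma 8.** *If $\gamma$ is small enough, then $\sum_{c'\in\mathcal F}\mathrm{wt}(c,c')\le2^{O(n^{1-\gamma})}$ for every $c\in\mathcal F$.*

It remains to construct random families whose second moment is controlled by these weights. To do so, we arrange that $c$ and $c'$ almost always face independent tests in a far window.

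**Lemma 9.** *There is a $(d,2^{-O(n^{1-\gamma})})$-scheme for $(n,k)$ with $d\ge\log E(n,k)-O(n^{1-\gamma})$.*

*Proof.* The bound on $d$ follows from (1) and Lemma 7, as $J\le n/L\le n^{1-2\gamma}$.

*Construction.* A *balanced test* for window $j$ is a basic test with probability $\frac12$, the family of all sets with size in $W_j$ with probability $(1-p_j)/2$, and the empty family otherwise. Since $L>A$, each $c\in\mathcal F$ has a proper cut with size in $W_j$. It therefore meets a balanced test with probability between $\frac12$ and $\frac12(1+n^{-2})$.

Independently for each window $j$, proceed as follows. Let $B_j$ contain each element of $[n]$ independently with probability $1/L$. Let $m_j$ be a mode of the binomial distribution with parameters $\ell_{j-1}$ and $1/L$. For every $m_j$-subset $Q$ of $[n]$ and every $i\le b_j$, draw an independent balanced test $\mathcal C^Q_{j,i}$, and put
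$$\mathcal C_{j,i}=\{S:|S\cap B_j|=m_j\text{ and }S\in\mathcal C_{j,i}^{S\cap B_j}\}.$$
Two nested members of this family have the same intersection with $B_j$, and so does every set between them. Hence $\mathcal C_{j,i}$ is convex. These $d$ families form our scheme.

*First moment.* Fix a pattern $y$. For $c\in\mathcal F$, let $M_j(c)$ be the event that

1. $c(\ell_{j-1})\cap B_j=c(\ell_j)\cap B_j$, and this set, called the *address* of $c$, has size $m_j$;
2. the pattern of $c$ on $\mathcal C_{j,1},\dots,\mathcal C_{j,b_j}$ is the corresponding part of $y$.

The first condition has probability at least $(1-1/L)^{3L}/(n+1)\ge1/(64(n+1))$. When it holds with address $Q$, the stratification $c$ meets $\mathcal C_{j,i}$ iff it meets $\mathcal C^Q_{j,i}$. It follows that $P(M_j(c))\ge n^{-2}2^{-b_j}$. Let $Y$ count the $c\in\mathcal F$ for which all the events $M_j(c)$ hold. Then
$$\mathbf EY\ge|\mathcal F|\,2^{-d}n^{-2J}.$$

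*Second moment.* Consider $c,c'\in\mathcal F$, and condition on a set $B_j$ for which both satisfy the first condition. If their addresses are equal, (2) shows that $\mathcal C_{j,i}$ separates them with probability at least $\Delta=\kappa\Phi_j/(4L_j)$. If their addresses differ, their outcomes are independent, and they are separated with probability at least $\frac14\ge\Delta$. In either case, both produce the prescribed bit with probability at most $\frac12(1+n^{-2}-\Delta)$, independently for different $i$. By (1),
$$P(M_j(c)\cap M_j(c'))\le3\cdot2^{-b_j}n^{-\kappa\Phi_j/8}.\tag{3}$$

If window $j$ is far, then $r_{\ell_{j-1}}>R$. The addresses can only be equal if $B_j$ avoids $c(\ell_{j-1})\triangle c'(\ell_{j-1})$. This has probability at most $e^{-R/L}$, which is at most $4^{-b_j}$ because $b_j\le3L\log n$. For different addresses the outcomes are independent, so
$$P(M_j(c)\cap M_j(c'))\le4^{-b_j}+\Big(\frac{1+n^{-2}}2\Big)^{2b_j}\le3\cdot4^{-b_j}.\tag{4}$$

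Using (4) for far windows and (3) for all others, Lemma 8 gives
$$\mathbf E[Y^2]\le3^J2^{-d}\sum_{c,c'}\mathrm{wt}(c,c')\le|\mathcal F|\,2^{-d}\,2^{O(n^{1-\gamma})}.$$
Since $|\mathcal F|\ge2^d$, the second moment inequality yields $P(Y>0)\ge2^{-O(n^{1-\gamma})}$. ∎

*Proof of Theorem 1.* We may assume that $n$ is large. Let $t=\lceil n^{1-\gamma}\log n\rceil$ and $n_0=n-t$. Deleting an atom from a stratification does not increase the number of levels, and there are at most $2n$ ways to reinsert it. Hence there is a $j\le\min(k,n_0)$ with
$$N(n,k)\le n(2n)^tE(n_0,j).$$

We claim that $D(n,k)\ge\log E(n_0,j)-O(n^{1-\gamma})$. If $j\ge n_0^{1-\gamma}$, this follows from Lemma 9 for $(n_0,j)$ and Lemma 2, for which $t$ additional atoms suffice. If $2\le j<n_0^{1-\gamma}$, Theorem 2 gives
$$D(n,k)\ge D(n,j)\ge n\log j-O(n^{1-2\gamma}\log^4n),$$
and $E(n_0,j)\le j^n$. For $j=1$ the claim is trivial.

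We conclude that $D(n,k)\ge\log N(n,k)-O(n^{1-\gamma}\log^2n)$, so we can take $\eta=\gamma/2$. ∎

### 4.4 Defaults of Polynomial Size

The defaults produced by Lemma 1 may be exponentially long, whereas those of Kuželka et al. [2016] can be written with polynomial size. Long defaults are not needed for the leading constant.

**Proposition 2.** *As $n\to\infty$, uniformly for $2\le k\le n$, the class $\mathit{Strat}^{(k)}(\mathcal T_n)$ shatters a set of $(1-O(\log\log n/\log n))\,n\log k$ defaults, each of size $n^{O(1)}$.*

*Proof.* Let $j=\min(k,\lfloor n/\log n\rfloor)$, and let $n_0=ja$ be the largest multiple of $j$ that is at most $n-4\log n$. Let $\mathcal F$ consist of the stratifications of $[n_0]$ into $j$ levels of size $a$. The numbers $\mu_s=(sa)!/(a!)^s$ form a log-convex sequence with $\mu_1=1$ and $\mu_j=|\mathcal F|$. Thus $\mu_s\le q^{s-1}$ for $1\le s\le j$, where $q=|\mathcal F|^{1/(j-1)}$.

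Put $b=\lfloor\log(q/j)\rfloor$ and $d=(j-1)b$. By the method of types, $|\mathcal F|\ge j^{n_0}(n+1)^{-j}$, so
$$d\ge n_0\log j-O(j\log n)\ge\big(1-O(\log\log n/\log n)\big)\,n\log k.$$
For each $1\le i<j$, take $b$ families of the form $\{S:|S|=ia,\ g(S)=1\}$, where the $g$ are independent uniformly random affine functions on $\mathbb F_2^{n_0}$. The values of such a function are unbiased and pairwise independent.

At most $q^v$ members of $\mathcal F$ differ from a given $c$ in exactly a prescribed set of $v$ proper cuts. Each of them has the same pattern as $c$ with probability $2^{-bv}$. Lemma 3 therefore applies with $Z=(1+q2^{-b})^{j-1}$, and gives $\delta=(1+2^b/q)^{-(j-1)}\ge1/e$.

The proof of Lemma 2 now uses $O(d)$ copies, and $4\log n$ additional atoms suffice. Each resulting family $\mathcal C^*$ consists of sets of a single size $\ell$. It is defined by a formula $\beta$ of polynomial size, since parity and cardinality conditions have such formulas. Let $\alpha$ state that at most $\ell$ atoms are true. As in Lemma 1, a stratification covers $\alpha\mid\!\sim\beta$ iff its largest cut of size at most $\ell$ belongs to $\mathcal C^*$, i.e. iff it meets $\mathcal C^*$. ∎

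## 5 Conclusions

We have determined the worst-case VC dimension of possibilistic stratifications up to a sublinear additive error for every number of levels, and up to a polylogarithmic error for at most $\sqrt n/\log n$ levels. A bound on the VC dimension that improves substantially on counting must therefore exploit the form of the theory or of the defaults. Requiring defaults of polynomial size does not change the leading term.

The exponent $\eta$ given by our proof is very small, and the true order of $\log N(n,k)-D(n,k)$ remains open. It would also be useful to have comparably sharp results for defaults whose antecedent is a conjunction of literals and whose consequent is a clause.

## Appendix A: Proofs of Lemmas

*Proof of Lemma 4.* Take $9n$ auxiliary points, and write $S^+$ for $S$ together with all of them. Let $m=\lceil n/h\rceil$. Give every $m$-subset $T$ of $[n]^+$ an independent exponential variable $\xi_T$ with mean $1$. Put
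$$M(S)=\min_{T\subseteq S^+}\xi_T,\qquad\tau=\frac12\binom{9n+s_0}{m}^{-1},\qquad\lambda_s=\tau\binom{9n+s}{m}.$$
Then $M$ is non-increasing under inclusion, and $P(M(S)>x\tau)=e^{-x\lambda_{|S|}}$ for $x\ge0$. We have $1\le\lambda_{s+1}/\lambda_s\le1+m/(8n)$ and $hm\le2n$. Hence $\frac12\le\lambda_s\le\frac12e^{1/4}<\ln2$ throughout the band.

Let $f(\lambda)=-\ln(e^{-\lambda}-\frac12)$. This function is convex on $[\frac12,\ln2)$, and $\frac12f'(\frac12)>2.8>f(\frac12)$. So $\lambda f'(\lambda)-f(\lambda)$ is positive on this interval, which means that $f(\lambda)/\lambda$ is increasing. Define
$$\mathcal U=\{S\in\mathcal B:S\ne\emptyset,\ M(S)\le\tau\},\qquad\mathcal C=\Big\{S\in\mathcal B:\tau<M(S)\le\tau\frac{f(\lambda_{|S|})}{\lambda_{|S|}}\Big\}.$$
The family $\mathcal U$ is upward closed in $\mathcal B$. The first inequality defining $\mathcal C$ is preserved under taking subsets, and the second under taking supersets in $\mathcal B$. Thus $\mathcal C$ is convex. Claim 1 follows from $e^{-\lambda}-e^{-f(\lambda)}=\frac12$.

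For the other claims we may assume that $|S'\setminus S|\ge r/2>0$. Call an $m$-subset of $S'^+$ *shared* if it is contained in $S^+$. The fraction of shared subsets is at most
$$\big(1-\tfrac r{20n}\big)^m\le\sigma:=e^{-r/(20h)}.$$
With probability at least $1-e^{-(1-\sigma)/2}\ge(1-\sigma)/3$, some unshared $T\subseteq S'^+$ has $\xi_T\le\tau$. This event is independent of $M(S)$, and it implies $S'\in\mathcal U$ and $S'\notin\mathcal C$. Each of the events $S\notin\mathcal U$ and $S\in\mathcal C$ has probability at least $\frac12$. Both separation probabilities are therefore at least $(1-\sigma)/6\ge\min(1,r/h)/126$, which proves claim 2.

Finally, recompute $M(S')$ using fresh variables for the shared subsets. The new value is independent of $M(S)$ and has the same distribution as the old one. It differs from the old value only if the old or the new minimum is attained at a shared subset, which has probability at most $2\sigma$. Since independent unbiased bits differ with probability $\frac12$, claim 3 follows. ∎

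*Proof of Lemma 5.* Assign the atoms independently and uniformly to $k$ levels. Let $g=\max(1,\lfloor w^2/(8a)\rfloor)$. Divide the levels into consecutive groups of $g$ levels, with the last group possibly smaller. The number of groups is $\Gamma\le1+16n/w^2=O(G)$.

First require that $|S_i|=\lfloor ia\rfloor$ whenever $i$ ends a group. This prescribes group totals $n_j$ within $1$ of their means $\mu_j\ge1$, so
$$\sum_jn_j\ln(n_j/\mu_j)\le\sum_j(n_j-\mu_j)^2/\mu_j\le\Gamma.$$
By the method of types, the requirement holds with probability at least $(e(n+1))^{-\Gamma}$. If $g=1$, we are done.

Otherwise, condition on an assignment of atoms to groups that has these totals. Each group contains at most $2ga\le w^2/4$ atoms, and the conditional mean of each $|S_i|$ is within $1$ of $\lfloor ia\rfloor$. By the DKW inequality, with probability at least $1-2e^{-2}>\frac12$, all cut sizes in a given group are within $w/2$ of their conditional means. The groups are conditionally independent. Hence the assignment gives a member of $\mathcal F$ with probability at least $(2e(n+1))^{-\Gamma}$. ∎

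*Proof of Lemma 8.* Fix $c$. Let $\pi(x)$ be the size of the smallest cut of $c$ that contains $x$, and define $\pi'(x)$ in the same way for $c'$. Then $x\in c(\ell)\triangle c'(\ell)$ iff $\ell$ belongs to the integer interval
$$I_x=\big[\min(\pi(x),\pi'(x)),\ \max(\pi(x),\pi'(x))\big).$$
We use two observations.

* Levels have size at most $A$, so any $v$ consecutive integers contain $\pi(x)$ for at most $v+A-1$ atoms $x$. The same holds for $\pi'$.
* If $\ell$ lies in a short gap $[p,q)$, then $r_\ell\le r_p+2(\ell-p)\le H:=3n^{6\gamma}$. As $A\le H$, it follows that $r_\ell\le H\phi_\ell$ for all $\ell\in V$.

Call $x$ *exceptional* if $I_x$ contains $p$ or $q$ for some long gap $[p,q)$. If $x$ is not exceptional and $I_x$ meets $V$, then $I_x\subseteq V$. The *outline* of $c'$ consists of its long gaps, its exceptional atoms, and the values of $\pi'$ on these atoms. The outline determines $V$, the far windows, and the cuts of $c'$ at the endpoints of the long gaps.

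**Claim.** *Fix an outline and an integer $t\ge1$. Among the $c'\in\mathcal F$ with this outline and with $\Phi\le t$, there are at most $e^{2n^{1-\gamma}}n^{K\gamma t}$ possibilities for the collection of cuts with sizes in $V$. Here $K$ is a constant that does not depend on $\gamma$, provided that $n$ is large in terms of $\gamma$.*

To prove the claim, we describe these cuts in three steps. Note that the number of subsets of an $n$-element set with at most $v$ elements is at most
$$n^{\gamma v}(1+n^{-\gamma})^n\le n^{\gamma v}e^{n^{1-\gamma}}.\tag{5}$$

*Step 1: sizes.* Specify the at most $t$ positions $\ell\in V$ with $u_\ell=1$. For each of them, specify whether $c'$ has a cut of size $\ell$, and call such a cut *new*. By (5), there are at most $(2n^\gamma)^te^{n^{1-\gamma}}$ choices. At all other positions of $V$ the cuts of $c'$ are those of $c$, so only the new cuts remain to be described.

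*Step 2: atoms that move far.* Call a non-exceptional atom $x$ a *mover* if $I_x\subseteq V$ and $|I_x|>A$. If $\ell$ is among the first $A$ positions of $I_x$, then $\pi(x)$ or $\pi'(x)$ lies in $(\ell-A,\ell]$. For a given $\ell$, this happens for at most $\min(4A,r_\ell)\le4A\phi_\ell$ movers. Summing over $\ell\in V$ shows that there are at most $4t$ movers. Moreover,
$$\sum_{x\text{ mover}}|\pi'(x)-\pi(x)|\le\sum_{\ell\in V}r_\ell\le Ht.$$
Specify the movers and their displacements $\pi'(x)-\pi(x)$. By (5), the number of choices is at most
$$n^{4\gamma t}e^{n^{1-\gamma}}\,2^{4t}\binom{\lfloor Ht\rfloor+4t}{4t}\le e^{n^{1-\gamma}}n^{O(\gamma t)}.$$

*Step 3: the new cuts.* We describe these in decreasing order of size. Let $S'$ be a new cut of size $\ell$, and let the next larger cut of $c'$ have size $\ell+v$. That cut is already known, because its size lies in $V$, is an endpoint of a long gap, or equals $n$.

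The positions $\ell,\dots,\ell+v-1$ lie in a single window, hence in $V$, and $c'(\cdot)$ equals $S'$ at all of them. Let
$$z=\min(v,r_\ell,\dots,r_{\ell+v-1}),$$
so that $1\le z\le A$. These positions contribute at least $1+vz/A$ to $\Phi$, and different new cuts use disjoint sets of positions. Thus
$$\sum_{\text{new cuts}}(1+vz/A)\le t.\tag{6}$$

Membership in $S'$ is already known for exceptional atoms and for movers. Any other atom in $S'\triangle c(\ell)$ has $\ell\in I_x$ and $|I_x|\le A$, and therefore $|\pi(x)-\ell|\le A$. So $S'$ is known outside a known set of at most $3A$ atoms. By the definition of $z$, the set $S'$ differs in at most $z$ atoms from one of at most $A+1$ known sets, namely the next larger cut of $c'$ and the sets $c(\ell')$ with $\ell\le\ell'<\ell+A$. Given $z$, this leaves at most
$$(A+1)(3A+1)^z\le(4A)^{2z}$$
choices for $S'$. There are at most $A^t$ choices for the sequence of values $z$.

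If $A>24\ln n$, then $v\ge A/3$, and (6) gives $\sum z\le3t$. If $A\le24\ln n$, then $1+vz/A\ge1+z^2/A\ge z/\sqrt A$. In this case (6) gives $\sum z\le t\sqrt A$, and we have $\sqrt A\log(4A)=o(\log n)$. Since $A\le3n^\gamma$, Step 3 has $n^{O(\gamma t)}$ outcomes in both cases. This proves the claim.

Now fix $\gamma\in(0,\frac1{10})$ with $K\gamma\le\kappa/16$. For a given outline, group the stratifications $c'$ according to $t=\lfloor\Phi\rfloor+1$. The choices of the cuts with sizes in $V$, weighted by $n^{-\kappa\Phi/8}$, contribute at most
$$e^{2n^{1-\gamma}}\sum_{t\ge1}n^{K\gamma t-\kappa(t-1)/8}\le2^{O(n^{1-\gamma})}.\tag{7}$$

It remains to sum over the outlines and over the levels inside the long gaps. Consider a long gap of length $X$. Its endpoints account for at most $2R$ exceptional atoms, which can be specified together with their values of $\pi'$ in $n^{O(R)}$ ways. The gap can then be filled in at most $X!\prod\omega_j$ ways. We have
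$$X!\le eX(X/e)^X,\qquad\omega_j2^{-b_j}\le2(e/n)^{L_j}.$$
The first window of the gap is the only one that is not far, and for this window $2^{b_j}\le n^{3L}\le n^{R}$. Hence, apart from a factor $2$ per window, the number of choices for the gap multiplied by its factors $2^{-b_j}$ in $\mathrm{wt}(c,c')$ is at most
$$n^{O(R)}(X/n)^X.$$

If $X\le n/2$, this is at most $n^{-2}$, because $X\ge n^{6\gamma}$ and $R=n^{5\gamma}$. At most one gap has $X>n/2$, and there are at most $n^2$ possible intervals. The sum over all collections of long gaps is therefore at most
$$2^J(1+n^{-2})^{n^2}\big(1+n^{2}n^{O(R)}\big)\le2^{O(n^{1-\gamma})}.$$
Multiplying by (7) completes the proof. ∎
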